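\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}

\title{On the upper tail of a discrete IFR random variable at its mean:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ be an integrable, integer-valued random variable with increasing failure rate, let $m\le\Exp(X)$ be an integer, and let $\gamma\in(0,1/2]$ satisfy $\Prb(X=m+1)\ge\gamma\cdot\Prb(X=m)>0$. Ai, Karagiannis, Ku\v{z}elka and Pelekis recently obtained the sharp inequality
\[
\Prb(X\ge m+1)\,\ge\,\frac{\gamma}{1+2\gamma}\,.
\]
We give a shorter, self-contained proof. When the failure rate at $m$ is at least $1/2$, the bound follows by adding linear inequalities. Otherwise the failure rates up to $m$ are each below $1/2$ and sum to at most $1$, so that $X$ survives all of them with probability at least $1/4$.
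\end{abstract}

\section{Introduction}
\label{intro}

This note is about how unlikely it can be for an integer-valued random variable to land above its expected value. In general it can be as unlikely as we please: a Bernoulli variable with parameter $\varepsilon\in(0,1)$ does so with probability $\varepsilon$.

Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP} found two conditions that together rule this out. The failure rate should be increasing, and the probability mass should not drop too steeply as one steps past the mean. Our purpose is to give a short proof of their theorem, by working with the failure rates themselves. We first fix the terminology.

\subsection{Notation and definitions}

We write $x_+=\max\{x,0\}$. For a $\bbZ$-valued random variable $X$ and $j\in\bbZ$, let $p_j=\Prb(X=j)$ and $S_j=\Prb(X\ge j)$. The \emph{failure rate} of $X$ at $j$ is $h_j=p_j/S_j$, with the convention that $h_j=1$ when $S_j=0$. Thus $p_j=h_jS_j$ and $S_{j+1}=(1-h_j)S_j$ for every $j$. Since $S_j\to1$ as $j\to-\infty$, iteration gives
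\begin{equation}\label{eq:product}
S_{k+1}\,=\,\prod_{j\le k}(1-h_j)\,,\qquad k\in\bbZ\,.
\end{equation}
One calls $X$ \emph{IFR (increasing failure rate)} if $\{S_j\}_j$ is log-concave, that is, if $S_j^2\ge S_{j-1}S_{j+1}$ for all $j$. As the name indicates, this means that $h_{j-1}\le h_j$ for all $j$: divide by $S_{j-1}S_j$ when $S_j>0$, and note that both inequalities are trivial when $S_j=0$.

\subsection{Related work and main result}

For continuous distributions the relevant constant is $1/e$. The bound $\Prb(X>\Exp(X))\ge1/e$ goes back to Gr\"unbaum~\cite{Grunbaum} for log-concave densities, and to Barlow, Marshall and Proschan~\cite{Barlow_Marshall,Barlow_Proschan} for non-negative continuous IFR variables. On the integers one has $\Prb(X>\Exp(X)-1)\ge1/e$. This follows from work of Shah~\cite{Shah} for non-negative IFR variables, and was proved by Alqasem et al.~\cite{Alqasem_et_al} for $\bbZ$-valued variables with log-concave masses.

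At the mean itself, the constant $1/4$ appears. Greenberg and Mohri~\cite{Greenberg_Mohri} showed that $\Prb(X\ge\Exp(X))>1/4$ for a binomial variable with mean larger than $1$; see Doerr~\cite{Doerr} and Pinelis~\cite{Pinelis} for the strict tail. The general result that we reprove is the following. It is applied in~\cite{AKKP} to the hypergeometric distribution and to several other families.

\begin{theorem}[Ai, Karagiannis, Ku\v{z}elka and Pelekis {\cite[Theorem~2]{AKKP}}]
\label{thm:main}
Suppose that $X$ is $\bbZ$-valued and IFR, with $\Exp(|X|)<\infty$. If $m\in\bbZ$ and $\gamma\in(0,1/2]$ satisfy
\[
\Exp(X)\ge m\qquad\text{and}\qquad p_{m+1}\ge\gamma\cdot p_m>0\,,
\]
then
\begin{equation}\label{eq:main}
\Prb(X\ge m+1)\,\ge\,\frac{\gamma}{1+2\gamma}\,,
\end{equation}
and equality can occur for each such $\gamma$. In particular, $\Prb(X>\Exp(X))\ge1/4$ whenever $p_{\lfloor\Exp(X)\rfloor+1}\ge\frac12\,p_{\lfloor\Exp(X)\rfloor}$.
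\end{theorem}

The only earlier proof that we know of is the one in~\cite{AKKP}. It has two cases, and in each it dominates $\{S_j\}_j$ by a geometric sequence and sums the series. The first case then rests on a quadratic inequality in $S_{m+1}/p_m$. The second truncates $X$ at a level depending on $d=\lfloor S_{m+1}/p_m\rfloor$, minimizes $(1-x)x^{d+1}$ over an interval, and then minimizes over $d$.

We keep the division into cases, which amounts to comparing $h_m$ with $1/2$, and the estimate $\Exp((m-X)_+)\ge\Prb(X<m)$. The geometric series, the quadratic inequality, the truncation and both minimizations are no longer needed. The first case becomes linear, and the second follows from~\eqref{eq:product} and the inequality $\sum_{j\le m}h_j\le1$.

The last inequality is a discrete version of the classical argument behind the continuous IFR bound (see~\cite{Barlow_Proschan}). There the cumulative failure rate is a convex function whose value at $X$ has expectation $1$, so its value at $\Exp(X)$ is at most $1$. Our passage from the sum to the product is a standard use of Bernoulli's inequality. A step of the same kind occurs, for example, in the proof of Feige's inequality by Milojevi\'c and Sudakov~\cite{Milojevic_Sudakov}.

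\subsection{Organization}

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}, and uses none of the results cited above. Section~\ref{sec:applications} records two further bounds that come out of the same argument.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Replacing $X$ by $X-m$, we may take $m=0$. The hypothesis $\Exp(X)\ge0$ says that $\Exp((-X)_+)\le\Exp(X_+)$, that is,
\begin{equation}\label{eq:mean}
\sum_{j\le0}(1-S_j)\,\le\,\sum_{j\ge1}S_j\,.
\end{equation}

\emph{Case 1: $h_0\ge1/2$.} The failure rates are non-decreasing, so $S_j\le2p_j$ for $j\ge2$. Keeping only the term $j=0$ on the left of~\eqref{eq:mean}, we get
\[
1-S_0\,\le\,S_1+\sum_{j\ge2}2p_j\,=\,S_1+2S_2\,.
\]
Substituting $S_0=S_1+p_0$ and $S_2=S_1-p_1$ gives
\begin{equation}\label{eq:linear}
1\,\le\,4S_1+p_0-2p_1\,\le\,4S_1+\Bigl(\frac1\gamma-2\Bigr)p_1\,\le\,\Bigl(2+\frac1\gamma\Bigr)S_1\,,
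\end{equation}
where the last step uses $\gamma\le1/2$ and $p_1\le S_1$. This is~\eqref{eq:main}.

\smallskip
\emph{Case 2: $h_0<1/2$.} Multiply the term with index $j$ in~\eqref{eq:mean} by $h_j$. These weights are at most $h_0$ on the left and at least $h_0$ on the right, so the inequality is preserved. As $h_jS_j=p_j$, it becomes $\sum_{j\le0}(h_j-p_j)\le\sum_{j\ge1}p_j$, or
\begin{equation}\label{eq:sum}
\sum_{j\le0}h_j\,\le\,1\,.
\end{equation}
The convex function $4^{-t}$ agrees with $1-t$ at $t=0$ and $t=1/2$, so $1-t\ge4^{-t}$ on $[0,1/2]$. This interval contains every $h_j$ with $j\le0$, and hence
\begin{equation}\label{eq:quarter}
S_1\,=\,\prod_{j\le0}(1-h_j)\,\ge\,4^{-\sum_{j\le0}h_j}\,\ge\,\frac14\,\ge\,\frac{\gamma}{1+2\gamma}\,.
\end{equation}

This proves~\eqref{eq:main}. The positivity of $p_m$ was never used, so the last assertion of the theorem follows on choosing $m=\lfloor\Exp(X)\rfloor$ and $\gamma=1/2$.

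For equality we use the example of~\cite{AKKP}. Give $m-1,m,m+1$ probabilities proportional to $\gamma,1,\gamma$. The failure rates at these points are $\frac{\gamma}{1+2\gamma}\le\frac1{1+\gamma}\le1$, so the distribution is IFR. Its mean is $m$, and it has $p_{m+1}=\gamma p_m$ and $S_{m+1}=\frac{\gamma}{1+2\gamma}$. \qed

\begin{remark}
The threshold $1/2$ and the base $4$ are dictated by the geometric distribution $p_j=2^{-j-2}$, $j\ge-1$. It has mean $0$, and $h_j=1/2$ for all $j\ge-1$. For this distribution and $\gamma=1/2$, every inequality in~\eqref{eq:linear}, \eqref{eq:sum} and~\eqref{eq:quarter} is an equality.
\end{remark}

\section{Some applications}
\label{sec:applications}

The argument also gives a version of the bound in which $\gamma$ does not appear. In addition, it recovers the discrete $1/e$ bound of~\cite{Shah,Alqasem_et_al}, for all integrable $\bbZ$-valued IFR variables.

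\begin{proposition}
Suppose that $X$ is $\bbZ$-valued and IFR, with $\Exp(|X|)<\infty$, and put $m=\lfloor\Exp(X)\rfloor$. Then
\[
\Prb\bigl(X>\Exp(X)\bigr)\,\ge\,\frac{1-(p_m-2p_{m+1})_+}{4}
\qquad\text{and}\qquad
\Prb\bigl(X>\Exp(X)-1\bigr)\,\ge\,\frac1e\,.
\]
\end{proposition}

\begin{proof}
We may again take $m=0$, so that the two probabilities are $S_1$ and $S_0$. The first bound follows from the first inequality in~\eqref{eq:linear} if $h_0\ge1/2$, and from the estimate $S_1\ge1/4$ in~\eqref{eq:quarter} otherwise. Neither of these involves $\gamma$.

The proof of~\eqref{eq:sum} is valid for every value of $h_0$, so $\sum_{j\le-1}h_j\le1-h_0$. If $h_0=1$, then~\eqref{eq:product} gives $S_0=1$. If $h_0<1$, we use $1-t\ge e^{-t/(1-t)}$ for $t\in[0,1)$, together with $h_j\le h_0$ for $j\le-1$, to obtain
\[
S_0\,=\,\prod_{j\le-1}(1-h_j)\,\ge\,\exp\Bigl(-\frac{1}{1-h_0}\sum_{j\le-1}h_j\Bigr)\,\ge\,\frac1e\,.\qedhere
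\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKKP} J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka, C.~Pelekis, \textit{On the probability that a discrete IFR random variable exceeds its mean}, preprint (2026), arXiv:2610.24726.

\bibitem{Alqasem_et_al} A.~Alqasem, H.~Aravinda, A.~Marsiglietti, J.~Melbourne, \textit{On a conjecture of Feige for discrete log-concave distributions}, SIAM Journal on Discrete Mathematics \textbf{38}(1) (2024) 93--102.

\bibitem{Barlow_Marshall} R.E.~Barlow, A.W.~Marshall, \textit{Bounds for distributions with monotone hazard rate, I}, The Annals of Mathematical Statistics \textbf{35}(3) (1964) 1234--1257.

\bibitem{Barlow_Proschan} R.E.~Barlow, F.~Proschan, \textit{Mathematical Theory of Reliability}, Wiley, 1965.

\bibitem{Doerr} B.~Doerr, \textit{An elementary analysis of the probability that a binomial random variable exceeds its expectation}, Statistics \& Probability Letters \textbf{139} (2018) 67--74, arXiv:1712.00519.

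\bibitem{Greenberg_Mohri} S.~Greenberg, M.~Mohri, \textit{Tight lower bound on the probability of a binomial exceeding its expectation}, Statistics \& Probability Letters \textbf{86} (2014) 91--98, arXiv:1306.1433.

\bibitem{Grunbaum} B.~Gr\"unbaum, \textit{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific Journal of Mathematics \textbf{10} (1960) 1257--1261.

\bibitem{Milojevic_Sudakov} A.~Milojevi\'c, B.~Sudakov, \textit{Perfect matchings in hypergraphs and Feige's inequality}, preprint (2026), arXiv:2610.10380.

\bibitem{Pinelis} I.~Pinelis, \textit{Best lower bound on the probability of a binomial exceeding its expectation}, Statistics \& Probability Letters \textbf{179} (2021) 109224.

\bibitem{Shah} G.P.~Shah, \textit{Bounds for lattice distributions having monotone hazard rate with applications}, Report ORC 65-12, Operations Research Center, University of California, Berkeley, 1965.

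\end{thebibliography}

\end{document}
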